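# Own-Treatment Effects in a Single Interacting Population: A One-Agent Substitute for SUTVA

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks when one realization of a population of $n$ interacting agents reveals the average effect of agents' treatments on their own responses. Responses are bounded, and treatments are independent across agents given attributes and unobservables. In place of the stable unit treatment value assumption (SUTVA), we assume that whenever some treatments are changed, at least one of the agents concerned has her response move by at most $M$ times the change in her own treatment. Interference is otherwise only required to be measurable. For continuous treatments, ordinary covariance statistics then estimate averages of realized marginal effects, with bounded weights, up to a sub-Gaussian error of order $(1+M)/\sqrt n$. For $M\ge1$, no estimator attains a smaller worst-case order, even under SUTVA. The condition holds in smooth equilibrium systems with scalar responses when each treatment enters only its own equation, with bounded slope, and the system is perfectly stable in the sense of Hicks with a uniform margin. A stronger form of the condition yields effects of finite interventions, up to an explicit own-feedback term. These results rest on an extension of the Hoeffding–Azuma inequality that requires no ordering of the variables.

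JEL Classification Numbers: C14, C21, C31, C62.

## 1 Introduction

Structural econometrics grew up around agents who respond to one another. The treatment effects literature obtained its laws of large numbers by assuming, through SUTVA (Rubin, 1980), that they do not. White and Chalak (2006) (WC) proposed settable systems to join the two traditions. In these systems agents interact, causality may be mutual, and a block of variables responds jointly to settings of the rest. For recursive systems, WC show without SUTVA that conditional exogeneity equates a regression function with an average counterfactual response.

That regression averages over realizations of the whole system. A researcher usually sees one realization: one labor market, one platform, one network. Sampling more agents reveals only the regression in that realized population, and without SUTVA this can be entirely spurious, even under perfect randomization. WC also leave mutually causal systems for future work. Our goal is a single condition that addresses both problems.

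Change the treatments of any group of agents. Under SUTVA with Lipschitz responses, *every* member's response moves at most in proportion to her own treatment change. We require this of *one* member, whom we call a witness. The witness may depend on the change, and the researcher need not know who she is. The other members, and everyone outside the group, may respond in any way.

With bounded responses and independent continuous treatments, this suffices for root-$n$ estimation of weighted average marginal effects at the realized assignment, with finite-sample exponential bounds (Theorem 4.1). In smooth equilibrium systems with scalar responses and own-equation treatments, witnesses exist whenever feedback in every block of agents is subcritical by a fixed margin (Theorem 5.1). The resulting bound does not depend on the density of the network or the strength of one-way spillovers.

Relative to the treatment effects literature, we restrict a different aspect of interference. Some restriction is needed (Basse and Airoldi, 2018). Sävje, Aronow, and Hudgens (2021) bound the average number of agents with whom an agent shares an influencing treatment, and obtain the root-$n$ rate when this number is bounded. Leung (2022) requires spillovers to decay with network distance. Li and Wager (2022) use a random graph model, and Munro, Wager, and Xu (2023) let agents interact through a fixed number of prices with a deterministic limit. In contrast, our condition allows one treatment to change most responses by amounts of order one, and the average effect may remain random as $n$ grows.

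Effects defined at the realized assignment appear in Sävje, Aronow, and Hudgens (2021) and, for time series, in the martingale analysis of Bojinov and Shephard (2019). The closest work is Menzel (2026), who argues for such effects in equilibrium models and gives conditions for consistency and asymptotic normality of weighting estimators. These papers mostly treat binary treatments, and several obtain limit distributions or spillover effects, which we do not. Our contribution is a guarantee for own-treatment effects that needs no model of the network, no decay, no limit economy, and no ordering of agents.

Relative to the structural equations literature, we find a statistical use for a classical stability condition. Hicks (1939) and Fisher (1970) asked that subsystems of an equilibrium system, and not just the whole, be well behaved. We show that a condition of this kind can do the work that SUTVA does in estimation, and that stability of the whole system cannot.

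Relative to the probability literature, Theorem 3.1 extends the martingale comparison of Hoeffding (1963) and Azuma (1967) to variables with no ordering. Shifting the underlying randomness by a function of itself is a device from anticipating stochastic calculus (Ramer, 1974). Bellec and Zhang (2021) give an exact variance formula for related sums in the differentiable Gaussian case. The witness condition is a two-sided form of the $P$-function property of Moré and Rheinboldt (1973), with discrete relatives in Szabó and Welzl (2001) and Baumeler and Wolf (2016). To our knowledge, the comparison itself is new, as is its proof for maps that are merely measurable in the other agents' treatments.

Section 2 describes the population and the witness condition, and Section 3 gives the comparison theorem. Section 4 treats marginal effects and finite interventions. Section 5 turns to mutual causality, and Section 6 concludes. Proofs are in the Mathematical Appendix.

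## 2 An Interacting Population Observed Once

### 2.1 The Data Generating Process

Agent $h=1,\dots,n$ receives a treatment in $\mathbb D_h\subset\mathbb R$, an interval or a finite set. An *assignment* is an element of $\mathbb D=\prod_h\mathbb D_h$.

**Assumption A.1** (a) The treatments $D_1,\dots,D_n$ are independent, and $D_h$ has law $P_h$ on $\mathbb D_h$. (b) The responses are $Y_h=y_h(D)$, where $y:\mathbb D\to[0,1]^n$ is an unknown Borel function. ■

We condition throughout on all agents' attributes, covariates, and unobserved causes, so these are absorbed in $y$ and $P_h$. Part (a) is thus a population version of WC's conditional randomization. It holds if $D_h=c_h(X,U_h)$ and, given covariates $X$, the $U_h$ are independent of one another and of the unobserved causes. The function $y$ gives the joint response of all agents, after any equilibrium adjustment.

### 2.2 Why Randomization Is Not Enough

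**Example 2.1** Let the $D_h$ be uniform on $(0,1)$. Let $\zeta$ be an unobserved uniform variable on $(0,1)$, independent of $D$. Consider the two systems

$$y_h(d)=\tfrac12+\tfrac12\cos2\pi(\zeta-d_h),\qquad\qquad y_h(d)=\tfrac12+\tfrac12\cos2\pi\Big(\zeta+\sum_{j\ne h}d_j\Big).$$

Because $\zeta+\sum_jD_j$ is uniform modulo one and independent of $D$, both give the same law for $(D,Y)$. The first obeys SUTVA, and treatment has large effects. In the second, no agent's treatment has any effect on her response. ■

In the second system each treatment is independent of, and does not cause, the agent's other explanatory variables. Yet in every realized population the responses lie exactly on a nonconstant curve in the treatments. The construction is the modular-sum strategy from hat guessing games (Butler et al., 2008).

### 2.3 Witnesses

**Assumption A.2** There is $M<\infty$ such that, for any distinct $d,d'\in\mathbb D$, some agent $h$ satisfies

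$$d_h\ne d_h'\quad\text{and}\quad|y_h(d)-y_h(d')|\le M|d_h-d_h'|.\qquad■$$

Taking pairs that differ in one coordinate shows that $y_h$ is $M$-Lipschitz in $d_h$. No continuity in the other treatments is implied. Besides SUTVA with Lipschitz responses, A.2 covers the following cases.

*Recursive systems.* Let $y_h$ be $M$-Lipschitz in $d_h$, depend arbitrarily on $d_1,\dots,d_{h-1}$, and not depend on later treatments. The first agent whose treatment changes is a witness.

*Lipschitz systems.* Let $y$ be $M$-Lipschitz in some weighted $\ell_p$ norm, $1\le p\le\infty$. A pair with no witness would violate the norm inequality.

*Chains of blocks.* Let each block satisfy A.2 in its own treatments, depend arbitrarily on those of earlier blocks, and not depend on later ones. The first block in which a treatment changes contains a witness.

For a linear map, the best $M$ is the sign-real spectral radius of Rump (1997), which can be far smaller than the usual operator norms.

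## 3 A Comparison with Independent Variables

Let $U$ be uniform on $\mathbb U=(0,1)^n$, and fix $a_h,b_h>0$. For $F:\mathbb U\to\mathbb R^n$, call $h$ a *witness* for the pair $u,u'$ if

$$u_h\ne u_h'\quad\text{and}\quad-a_h\le\frac{F_h(u)-F_h(u')}{u_h-u_h'}\le b_h.$$

Let $\beta_1,\dots,\beta_n$ denote independent variables with mean zero and $\beta_h\in\{-a_h,b_h\}$. We write $\partial_h$ for the derivative in the $h$th argument.

**Theorem 3.1** Let $F$ be Borel, with $F_h(u)\to0$ as $u_h$ tends to $0$ or $1$ and the other coordinates are held fixed. Put $G_h=\partial_hF_h(U)$.

(i) If every pair of distinct points has a witness, then $\beta$ can be constructed, on an enlarged probability space, so that

$$G_h=E(\beta_h\mid U),\qquad h=1,\dots,n.$$

Hence $E\varphi(G)\le E\varphi(\beta)$ for every convex $\varphi:\mathbb R^n\to\mathbb R$. In particular, $EG_h=0$, and for real $c$,

$$E\Big(\sum_hG_h\Big)^2\le\sum_ha_hb_h,\qquad E\exp\Big(c\sum_hG_h\Big)\le\exp\Big(\frac{c^2}8\sum_h(a_h+b_h)^2\Big).$$

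(ii) Suppose witnesses exist only for pairs differing in one coordinate and for pairs of distinct points of a Borel set $\Gamma$. Then $E[\varphi(G)1\{U\in\Gamma\}]\le E\varphi(\beta)$ for every nonnegative convex $\varphi$. ■

The comparison cannot be improved. If $F_h$ is a tent function of $u_h$ alone, with slopes $b_h$ and $-a_h$, then $G$ has the law of $\beta$.

To recover the martingale case, let $g_h(u_1,\dots,u_h)\in[-a_h,b_h]$ integrate to zero in $u_h$, and let $F_h$ be its integral from $0$ to $u_h$. The first coordinate in which two points differ is then a witness. The theorem shows that a witness for each pair is all that the ordering needs to supply.

The proof moves each $u_h$ to $u_h+t_hF_h(u)$. Witnesses make this map one-to-one, and the volume of the image of a set is affine in each $t_h$. For smooth $F$ this is the multilinearity of a Jacobian determinant, and the law of $\beta$ given $U$ is a nonsymmetric determinantal law of the kind studied by Gartrell et al. (2019). We obtain the same property without differentiating across agents.

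## 4 Structural Identification in the Realized Population

### 4.1 Average Marginal Effects

The realized marginal effect for agent $h$ is $\partial_hy_h(D)$. It holds the other treatments fixed and includes all feedback from the other agents' responses. We estimate its average using observed instruments $S_h$, which may simply be functions of $D_h$.

**Assumption A.3** Each $\mathbb D_h$ is an open interval on which $P_h$ has a positive density $f_h$. The pairs $(S_h,D_h)$ are independent across agents, with $ES_h=0$ and $|S_h|\le1$. The weights

$$w_h(t)=E[S_h1\{D_h>t\}]/f_h(t)$$

satisfy $|w_h(t)|\le\bar w$ on $\mathbb D_h$. ■

Define

$$\hat\xi=\frac1n\sum_hS_hY_h,\qquad\xi=\frac1n\sum_hw_h(D_h)\,\partial_hy_h(D),\qquad\kappa=1+(1+\bar wM)^2.$$

**Theorem 4.1** Suppose A.1–A.3 hold. (i) Then $E(\hat\xi-\xi)=0$, $E(\hat\xi-\xi)^2\le\kappa/n$, and for all $\epsilon>0$,

$$P(|\hat\xi-\xi|\ge\epsilon)\le2\exp(-n\epsilon^2/2\kappa).$$

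(ii) If A.2 is required only for pairs differing in one coordinate and for pairs in a Borel set $\Gamma\subset\mathbb D$, the tail bound holds with $P(D\notin\Gamma)$ added. ■

The weights are those familiar under SUTVA from Stoker (1986), Yitzhaki (1996), and Angrist, Graddy, and Imbens (2000). We note three cases.

*Least squares.* For $D_h$ uniform on $(0,1)$ and $S_h=2D_h-1$, we have $w_h(t)=t(1-t)$. The least squares slope therefore estimates the average of the $\partial_hy_h(D)$ with weights $6D_h(1-D_h)$.

*Unweighted effects.* For standard logistic $D_h$ and $S_h=\tanh(D_h/2)$, we have $w_h\equiv1$.

*Binary experiments.* Let a fair coin $T_h\in\{0,1\}$ shift a continuous cause $D_h$ upward, subject to A.3, and put $S_h=2T_h-1$. Then $w_h\ge0$, and $2\hat\xi$ is the Horvitz–Thompson difference in means. Computing it requires neither $D_h$ nor $f_h$.

**Proposition 4.2** Fix a design satisfying A.1(a) and A.3. For every estimator $\tilde\xi$ based on $(S,D,Y)$, there is a system satisfying A.1(b), A.2, and SUTVA for which

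$$E(\tilde\xi-\xi)^2\ge\frac{M^2}{2n^2}\sum_hE\,w_h(D_h)^2.\qquad■$$

For the logistic design, the minimax mean squared error thus lies between $M^2/2n$ and $(1+(1+M)^2)/n$, whether or not SUTVA is imposed. For $M\ge1$, and a common design with nonzero weights, the interference allowed by A.2 costs at most a constant factor.

### 4.2 Average Effects of Interventions

In WC, the identification of marginal effects follows from that of finite interventions. In a realized population the first can hold without the second.

**Example 4.3** Let the $D_h$ be uniform on $(0,1)$. Let $\alpha(t)$ equal $0$ for $t\le1/3$, equal $1$ for $t\ge2/3$, and be linear in between. Put $\ell(t)=t-(1+\alpha(t))/3$, which vanishes on $[1/3,2/3]$. For an unobserved constant $\zeta$, let

$$y_h(d)=\tfrac12+\ell(d_h)\chi(d),\qquad\chi(d)=\cos\pi\Big(\zeta+\sum_j\alpha(d_j)\Big).$$

Then A.2 holds with $M=1$. The realized responses lie on the curve $t\mapsto\frac12+\ell(t)\chi(D)$, and its slope at $D_h$ is exactly $\partial_hy_h(D)$.

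Now move one agent from $1/6$ to $5/6$. This reverses $Y_j-\frac12$ for every other agent and leaves her own response unchanged, although the curve rises by $\chi(D)/3$. Over the class defined by A.2, no estimator is consistent for the average effect of this intervention. Nor is any estimator consistent for $E\xi$ when $S_h=2D_h-1$. ■

The last statement explains why our target is the realized effect. For finite interventions, we ask that the witness's whole schedule of potential responses move little.

**Assumption B.1** $y_h(d)=r_h(d_h,z_h(d))$, where $r_h:\mathbb D_h\times\mathbb R^\infty\to[0,1]$ and $z_h:\mathbb D\to\mathbb R^\infty$ are Borel. ■

Here $z_h$ contains the agent's ancillary causes, which need not be observed. Put

$$\delta_h(d,d')=\sup_{t\in\mathbb D_h}|r_h(t,z_h(d))-r_h(t,z_h(d'))|,$$

and let $\pi_h(d,d')$ be the $P_h$-probability of the open interval between $d_h$ and $d_h'$.

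**Assumption B.2** (a) There is $M<\infty$ such that, for any distinct $d,d'$, some $h$ has $d_h\ne d_h'$ and $\delta_h(d,d')\le M\pi_h(d,d')$. (b) The constants $\eta_h\ge0$ satisfy $\delta_h(d,d')\le\eta_h\pi_h(d,d')$ whenever $d$ and $d'$ differ only in coordinate $h$. ■

No smoothness in the own treatment is now required. The constant $\eta_h$ measures how strongly an agent's treatment returns to her through her ancillary causes, and (a) always permits $\eta_h=M$. If $d_h$ does not cause $z_h$, as in WC, then $\eta_h=0$. This is so for the choice $z_h(d)=(d_j)_{j\ne h}$.

For binary treatments $\pi_h=0$, so (a) asks for a witness whose schedule does not change at all. Recursive systems have this property.

Let $Q_h$ be a counterfactual treatment distribution with density $\lambda_h\le\bar\lambda$ relative to $P_h$. Define

$$\hat\rho=\frac1n\sum_h\lambda_h(D_h)Y_h,\qquad\rho=\frac1n\sum_h\int r_h(t,z_h(D))\,Q_h(dt),\qquad\bar\eta=\frac1n\sum_h\eta_h.$$

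Thus $\rho$ is the average counterfactual response, with each agent's ancillary causes at their realized values. Differences across choices of $Q_h$ are average effects of interventions.

**Theorem 4.4** Suppose A.1, B.1, and B.2 hold. Then for all $\epsilon>0$,

$$E\big(|\hat\rho-\rho|-\bar\eta\big)_+^2\le\frac{(1+M)(\bar\lambda+M)}n,\qquad P\big(|\hat\rho-\rho|\ge\bar\eta+\epsilon\big)\le2\exp\Big(\frac{-2n\epsilon^2}{(1+\bar\lambda+2M)^2}\Big).\qquad■$$

The mean square bound is linear in $\bar\lambda$. If $\bar\eta=0$ and $Q_h$ is $P_h$ restricted to a window of probability $p$, it has the usual nonparametric order $1/(np)$.

### 4.3 Implications for Estimation

Given an upper bound on $M$, the interval $\hat\xi\pm\sqrt{2\kappa\log(2/\gamma)/n}$ covers $\xi$ with probability at least $1-\gamma$. The estimators themselves do not use $M$. If only $m$ agents are sampled at random, Hoeffding's inequality adds an error of order $m^{-1/2}$.

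Both witness conditions pass to any subpopulation when the other treatments are held fixed. The theorems therefore apply within covariate cells, with $n$ the size of the cell. Both conditions also survive replacing $Y_h$ by $\tau(Y_h)$ for a 1-Lipschitz $\tau:[0,1]\to[0,1]$, which gives effects on other moments of the response.

In a countable population, one may condition on all treatments after the first $n$. Witnesses are then needed only for assignments that differ in finitely many places. Dependence on limiting averages of treatments, as through competitive prices, is unrestricted.

## 5 Mutual Causality and Partitions

We now derive witnesses from the structural equations of a mutually causal system.

**Assumption C.1** The responses solve $y_h=r_h(d_h,y)$, $h=1,\dots,n$, where $r_h:\mathbb D_h\times[0,1]^n\to[0,1]$. Each $r_h(t,\cdot)$ extends to a continuously differentiable function near $[0,1]^n$, and $|r_h(t,y)-r_h(t',y)|\le L|t-t'|$. ■

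A partition allows a block $H\subset\{1,\dots,n\}$ to solve its own equations while the other responses are set. Feedback within the block is described by the matrix $R_H(d,y)=[\partial r_h/\partial y_j]_{h,j\in H}$.

**Assumption C.2** There is $\theta\in[0,1)$ such that, for every nonempty block $H$ and all $(d,y)$, the matrix $R_H(d,y)$ has no real eigenvalue greater than $\theta$. ■

Write $R$ for the matrix of the full system. Hicks's perfect stability requires all principal minors of $I-R$ to be positive. Assumption C.2 says that this remains true when all interactions are multiplied by any positive factor less than $1/\theta$.

It holds if $\sum_j|\partial r_h/\partial y_j|\le\theta$ for each $h$, on any network. It holds if the symmetric part of $R$ has no eigenvalue above $\theta$, which allows arbitrarily strong competitive or zero-sum interactions. It also holds if $R$ is block triangular with diagonal blocks of these two kinds. The off-diagonal blocks may then be arbitrarily large, and the ordering may change with $(d,y)$.

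**Theorem 5.1** Suppose C.1 and C.2 hold.

(i) Every block has a unique joint response to any assignment and any settings of the other responses. The joint response $y(d)$ of the full system is continuous.

(ii) A.2 holds with $M=L/(1-\theta)$. Hence, under A.1(a) and A.3, Theorem 4.1 applies with

$$\kappa=1+\Big(1+\frac{\bar wL}{1-\theta}\Big)^2.$$

(iii) Suppose also that each $\mathbb D_h$ is an interval on which $P_h$ has a density of at least $f_0>0$, and that

$$|r_h(t,y)-r_h(t,y')|\le K|r_h(t',y)-r_h(t',y')|\quad\text{for all }h,t,t',y,y'.$$

Then B.1 and B.2(a) hold with $z_h=y$ and $M=KL(2-\theta)/[(1-\theta)f_0]$. ■

The extra condition on $r_h$ in (iii) holds with $K=1$ when treatment enters additively. Theorem 4.4 then estimates the effect of an intervention with all responses on the right-hand side held fixed, up to the own-feedback term $\bar\eta$.

One cannot require C.2 only of the full system and of single agents.

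**Example 5.2** Let $n$ be even, and let an observed attribute $\sigma_h$ equal $1$ for half of the agents and $-1$ for the rest. Let the $D_h$ be uniform on $(0,1)$. For an unobserved constant $\zeta$, put

$$r_h(t,y)=\frac14+\frac t2+\frac{\sigma_h}4\sin\Big(\zeta+\sum_jy_j\Big).$$

The equilibrium is unique, and iterating the equations reaches it in two steps. All eigenvalues of $R$ are zero, and its diagonal entries are at most $1/4$. But the block with $\sigma_h=1$ has a real eigenvalue that can be as large as $n/8$. No estimator is consistent, over these systems, for the average realized marginal effect in that block. ■

Partitions that are never imposed in the experiment thus bear on what the experiment can reveal.

## 6 Summary and Conclusion

With bounded responses and independent continuous treatments, one witness for each change of assignment gives the realized regression slope a causal meaning, at the rate available under SUTVA. Hicksian stability with a margin supplies witnesses in smooth systems with scalar responses and own-equation treatments. Finite interventions need more, and witnesses for whole response schedules suffice, up to own feedback.

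Several questions remain. Our intervals need a bound on $M$, and we have no limit distribution. We do not estimate the effects of a treatment on other agents. Extending Theorem 5.1 to vector responses and to discrete choices would widen its reach considerably.

## 7 Mathematical Appendix

We use two published results beyond standard real analysis and Hoeffding's lemma. The *Lusin–Souslin theorem* states that a Borel map between Euclidean spaces that is one-to-one on a Borel set carries that set to a Borel set (Kechris, 1995, theorem 15.1). The *Gale–Nikaido theorem* states that a differentiable map from a rectangle in $\mathbb R^k$ to $\mathbb R^k$ is one-to-one if all principal minors of its Jacobian are everywhere positive (Gale and Nikaido, 1965, theorem 4).

**Proof of Theorem 3.1** We treat both parts together, with $\Gamma=\mathbb U$ in (i). Pairs differing only in coordinate $h$ must have witness $h$. So $F_h$ is Lipschitz in $u_h$, and $\partial_hF_h$ exists almost everywhere and has a Borel version.

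*Step 1: a family of measures.* For $t$ in the open box $T=\prod_h(-1/b_h,1/a_h)$, define

$$\Psi_t(u)=\big(u_h+t_hF_h(u)\big)_{h=1}^n.$$

We have $1+t_hs>0$ for all $s\in[-a_h,b_h]$. So if $h$ is a witness for $u,u'$, the $h$th coordinates of $\Psi_t(u)$ and $\Psi_t(u')$ differ, and they are ordered as $u_h$ and $u_h'$ are.

It follows that $\Psi_t$ is one-to-one on $\Gamma$. It also follows that the $h$th coordinate of $\Psi_t$ is strictly increasing in $u_h$. Its limits are $0$ and $1$, so $\Psi_t(\mathbb U)\subset\mathbb U$. By the Lusin–Souslin theorem,

$$\nu_t(A)=\operatorname{vol}\Psi_t(A),\qquad A\subset\Gamma\text{ Borel},$$

defines a measure on $\Gamma$ of mass at most one. The measure $\nu_0$ is Lebesgue measure on $\Gamma$.

*Step 2: $\nu_t(A)$ is affine in each $t_h$.* Fix $h$, the other coordinates of $t$, and $x=(x_j)_{j\ne h}$. Put

$$A_x=\{u\in A:\ u_j+t_jF_j(u)=x_j\text{ for all }j\ne h\}.$$

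This set does not depend on $t_h$. By Step 1, no $j\ne h$ can be a witness for two distinct points of $A_x$. Their witness is therefore $h$.

Consequently $u\mapsto u_h$ is one-to-one on $A_x$, and its image $E_x$ is Borel. On $A_x$ we have $F_h(u)=\phi(u_h)$, for a function $\phi$ on $E_x$ whose difference quotients lie in $[-a_h,b_h]$. Extend $\phi$ to $\mathbb R$ with the same bounds, first by continuity and then linearly across gaps and with slope zero outside.

The section of $\Psi_t(A)$ at $x$ is the image of $E_x$ under the increasing bi-Lipschitz map $s\mapsto s+t_h\phi(s)$. Its length is

$$\int_{E_x}\big(1+t_h\phi'(s)\big)\,ds,$$

which is affine in $t_h$. By Fubini's theorem, $\nu_t(A)$ is the integral of this length over $x$, so it too is affine in $t_h$.

When the other coordinates of $t$ are zero, we may take $\phi$ to be $F_h$ along the line through $x$. With $e_h$ the $h$th unit vector, this gives

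$$\nu_{t_he_h}(A)=\operatorname{vol}(A)+t_h\int_A\partial_hF_h.\tag{1}$$

By interpolation from the vertices of a smaller box, $\nu_t$ is a polynomial in $t$, of degree at most one in each variable, whose coefficients are finite signed measures. It thus extends to the closure of $T$. By continuity, each $\nu_t$ remains a nonnegative measure of mass at most one, and (1) remains valid.

*Step 3: a random vertex.* Let $V$ have independent coordinates, with

$$P(V_h=1/a_h)=\frac{a_h}{a_h+b_h},\qquad P(V_h=-1/b_h)=\frac{b_h}{a_h+b_h}.$$

Write $p(v)=P(V=v)$. Then $EV_h=0$ and $EV_h^2=1/(a_hb_h)$. The variables $\beta_h(V)=a_hb_hV_h$ have the law required of $\beta$.

Averaging a function that is affine in $V_j$ sets $V_j$ to zero. Together with (1), this gives

$$\sum_vp(v)\nu_v=\nu_0,\qquad\sum_vp(v)\beta_h(v)\nu_v(A)=E\big[\beta_h(V)\,\nu_{V_he_h}(A)\big]=\int_A\partial_hF_h.\tag{2}$$

By the first identity, each $\nu_v$ has a density relative to $\nu_0$, and the functions $m_v=p(v)\,d\nu_v/d\nu_0$ sum to one almost everywhere on $\Gamma$. By the second,

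$$\partial_hF_h=\sum_vm_v\,\beta_h(v)\quad\text{almost everywhere on }\Gamma.$$

For nonnegative convex $\varphi$, Jensen's inequality now yields

$$E[\varphi(G)1\{U\in\Gamma\}]\le\sum_vp(v)\,\varphi(\beta(v))\,\nu_v(\Gamma)\le E\varphi(\beta).$$

This proves (ii).

If $\Gamma=\mathbb U$, the masses $\nu_v(\mathbb U)$ are at most one and average to one by (2), so all equal one. Given $U$, draw a vertex $v$ with probability $m_v(U)$. Its unconditional law is $p(v)\nu_v(\mathbb U)=p(v)$, and $E(\beta_h\mid U)=G_h$. The remaining claims follow from Jensen's inequality, $E\beta_h^2=a_hb_h$, and Hoeffding's lemma. ■

**Proof of Theorem 4.1** Let $q_h$ be the quantile function of $P_h$, a homeomorphism from $(0,1)$ onto $\mathbb D_h$. Write $d=q(u)$ and $D=q(U)$. Put $s_h(t)=E(S_h\mid D_h=t)$ and

$$\psi_h(t)=E[S_h1\{D_h>t\}]=w_h(t)f_h(t).$$

Then $\psi_h'=-s_hf_h$ almost everywhere. Thus $\psi_h\circ q_h$ is 1-Lipschitz, and it tends to zero at $0$ and $1$. Define $F_h(u)=-\psi_h(d_h)y_h(d)$.

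Given $u\ne u'$, take $h$ from A.2 for $d=q(u)$ and $d'=q(u')$. The average of $f_h$ between $d_h$ and $d_h'$ is $|u_h-u_h'|/|d_h-d_h'|$. Choose $t$ in that interval at which $f_h(t)$ is no larger than this average. Then

$$\begin{aligned}|F_h(u)-F_h(u')|&\le|\psi_h(d_h)-\psi_h(t)|+|\psi_h(t)|\,|y_h(d)-y_h(d')|+|\psi_h(t)-\psi_h(d_h')|\\&\le|u_h-u_h'|+\bar wf_h(t)M|d_h-d_h'|\\&\le(1+\bar wM)|u_h-u_h'|.\end{aligned}$$

So Theorem 3.1 applies with $a_h=b_h=1+\bar wM$.

As a function of $d_h$, $F_h$ is locally absolutely continuous with derivative $(s_hy_h-w_h\partial_hy_h)f_h$. Since $du_h=f_h\,dd_h$, we obtain

$$G_h=s_h(D_h)Y_h-w_h(D_h)\partial_hy_h(D)\quad\text{almost surely}.$$

Therefore

$$n(\hat\xi-\xi)=\sum_hG_h+\sum_h\big(S_h-s_h(D_h)\big)Y_h.$$

Given $D$, the first sum is fixed. The terms of the second are independent with mean zero, and each lies in an interval of length at most two. The second sum thus has conditional variance at most $n$ and conditional moment generating function at most $e^{nc^2/2}$.

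Combining this with Theorem 3.1(i) gives the mean, the variance bound, and $Ee^{cn(\hat\xi-\xi)}\le e^{n\kappa c^2/2}$. Markov's inequality with $c=\pm\epsilon/\kappa$ gives the tail bound.

For (ii), apply Theorem 3.1(ii) on $q^{-1}(\Gamma)$. This gives the same exponential bound with the factor $1\{D\in\Gamma\}$ inside the expectation. ■

**Proof of Proposition 4.2** Let $y_h(d)=\frac12+\frac12\sin(2Md_h+\zeta_h)$, which satisfies SUTVA and A.2. Draw the $\zeta_h$ independently and uniformly on $(0,2\pi)$.

Modulo $2\pi$, the angles $\omega_h=2MD_h+\zeta_h$ are uniform, independent of one another, and independent of $(S,D)$. The data reveal only their sines. Given the data, the signs of the $\cos\omega_h$ are therefore independent and fair.

Since $\xi=n^{-1}M\sum_hw_h(D_h)\cos\omega_h$, its expected conditional variance is the stated bound. This bounds from below the risk of $\tilde\xi$ averaged over $\zeta$, and hence its risk at some $\zeta$. ■

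**Details of Example 4.3** Let $d\ne d'$. If $\alpha(d_j)=\alpha(d_j')$ for all $j$, then $\chi(d)=\chi(d')$. Any agent whose treatment changes is then a witness, since $\ell$ is 1-Lipschitz.

Otherwise take $h$ with, say, $\alpha(d_h)<\alpha(d_h')$. Then $d_h<2/3$ and $d_h'>1/3$, so $\ell(d_h)\le0\le\ell(d_h')$. Hence

$$|y_h(d)-y_h(d')|\le\ell(d_h')-\ell(d_h)\le d_h'-d_h.$$

Because $\ell\alpha'=0$ almost everywhere, $\partial_hy_h=\ell'(d_h)\chi(d)$. Moving $d_h$ from $1/6$ to $5/6$ reverses the signs of both $\ell(d_h)$ and $\chi$.

Now draw $\zeta$ uniformly on $(0,2)$. The data have the same law as in the SUTVA system $y_h(d)=\frac12+\ell(d_h)\cos\pi\zeta$, which also satisfies A.2 with $M=1$. The intervention has effect zero in the first system and $(\cos\pi\zeta)/3$ in the second. An estimator consistent for every $\zeta$ in both would, by dominated convergence, have two different limit laws under the same data distribution.

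The same argument applies to $E\xi$, with the expectation taken for fixed $\zeta$. In the second system it is a nonzero multiple of $\cos\pi\zeta$. In the first it tends to zero, because $|Ee^{i\pi\alpha(D_j)}|=2/(3\pi)<1$. ■

**Proof of Theorem 4.4** Again write $D=q(U)$ with quantile functions $q_h$, which need not now be one-to-one. For $d=q(u)$ and $d'=q(u')$, we have $\pi_h(d,d')\le|u_h-u_h'|$. Put

$$k_h(s,z)=\lambda_h(q_h(s))\,r_h(q_h(s),z),\qquad\bar k_h(z)=\int_0^1k_h(s,z)\,ds=\int r_h(t,z)\,Q_h(dt),$$

and

$$\Phi_h(s,z)=\int_0^s[k_h(v,z)-\bar k_h(z)]\,dv=(1-s)\int_0^sk_h(v,z)\,dv-s\int_s^1k_h(v,z)\,dv.$$

By the first expression, $\Phi_h(\cdot,z)$ has difference quotients in $[-1,\bar\lambda]$ and vanishes at $0$ and $1$. By the second, and because $\lambda_h\circ q_h$ integrates to one,

$$|\Phi_h(s,z)-\Phi_h(s,z')|\le\sup_t|r_h(t,z)-r_h(t,z')|.\tag{3}$$

Define $F_h(u)=\Phi_h(u_h,z_h(q(u)))$. It tends to zero as $u_h$ tends to $0$ or $1$.

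Let $u\ne u'$. If $q(u)=q(u')$, take any $h$ with $u_h\ne u_h'$. Otherwise take $h$ from B.2(a). In either case (3) shows that $h$ is a witness for $F$, with $a_h=1+M$ and $b_h=\bar\lambda+M$.

To compute $G_h$, fix the other coordinates and write $z(s)$ for the value of $z_h(q(u))$ at $u_h=s$. For $s<s'$, the increment of $F_h$ is

$$\int_s^{s'}\big[k_h(v,z(s'))-\bar k_h(z(s'))\big]\,dv+\big[\Phi_h(s,z(s'))-\Phi_h(s,z(s))\big].$$

By (3) and B.2(b), the last bracket is at most $\eta_h(s'-s)$ in absolute value. Replacing $z(s')$ by $z(v)$ in the integral changes it by at most $(\bar\lambda+1)\eta_h(s'-s)^2$. Divide by $s'-s$ and apply Lebesgue's differentiation theorem to obtain

$$\big|G_h-\big[\lambda_h(D_h)Y_h-\bar k_h(z_h(D))\big]\big|\le\eta_h\quad\text{almost surely}.$$

Hence $|\hat\rho-\rho|\le\bar\eta+|n^{-1}\sum_hG_h|$. Both bounds now follow from Theorem 3.1(i) and Markov's inequality. ■

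**Proof of Theorem 5.1** Fix $d$. We first show that for distinct $y,y'\in[0,1]^n$, some $h$ satisfies

$$y_h\ne y_h'\quad\text{and}\quad c_h\equiv\frac{r_h(d_h,y)-r_h(d_h,y')}{y_h-y_h'}\le\theta.\tag{4}$$

Suppose not. Let $H=\{h:y_h\ne y_h'\}$, so that $\theta'=\min_{h\in H}c_h>\theta$. For each nonempty $H'\subset H$, the monic polynomial $s\mapsto\det(sI-R_{H'})$ has no real root above $\theta$, and so is positive at $\theta'$.

Thus all principal minors of $\theta'I-R_H$ are positive. Adding a nonnegative diagonal matrix preserves this property, so the same is true of $\operatorname{diag}(c)-R_H$. This is the Jacobian of the map

$$x\mapsto\big(c_hx_h-r_h(d_h,x,y_{-H})\big)_{h\in H},\qquad x\in[0,1]^H,$$

in which the responses outside $H$ are held at their common values $y_{-H}$. By the Gale–Nikaido theorem the map is one-to-one. But it takes the same value at $y_H$ and $y_H'$, a contradiction.

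(i) Existence follows from Brouwer's theorem. Two solutions for the same block and settings would have $c_h=1$ wherever they differ, contrary to (4). Since $r$ is jointly continuous, $y(\cdot)$ has a closed graph. It takes values in a compact set, so it is continuous.

(ii) Let $d\ne d'$, $y=y(d)$, and $y'=y(d')$. If $y=y'$, any agent whose treatment changes is a witness. Otherwise take $h$ from (4). Then

$$(1-c_h)(y_h-y_h')=r_h(d_h,y')-r_h(d_h',y').$$

It follows that $0<(1-\theta)|y_h-y_h'|\le L|d_h-d_h'|$. So $d_h\ne d_h'$, and A.2 holds with $M=L/(1-\theta)$.

(iii) For the witness from (ii),

$$|r_h(d_h,y)-r_h(d_h,y')|\le|y_h-y_h'|+L|d_h-d_h'|\le L\,\frac{2-\theta}{1-\theta}\,|d_h-d_h'|.$$

The quantity $\delta_h(d,d')$ is at most $K$ times the left side, and $\pi_h(d,d')\ge f_0|d_h-d_h'|$. This gives B.2(a). ■

**Details of Example 5.2** Summing the equations gives $\sum_jy_j=n/4+\sum_jd_j/2$. This determines $y$, and it holds after one iteration from any starting point.

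The matrix $R$ has entries $\frac14\sigma_h\cos(\zeta+\sum_jy_j)$, so $R^2=0$. Its block for $\sigma_h=1$ has the eigenvalue $\frac n8\cos(\zeta+\sum_jy_j)$.

Put $\omega=\zeta+n/4+\sum_jD_j/2$. Then $\partial_hy_h(D)=\frac12+\frac18\sigma_h\cos\omega$, while the data depend on $\zeta$ only through $\sin\omega$. If $\zeta$ is drawn uniformly on $(0,2\pi)$, the sign of $\cos\omega$ is fair given the data. Every estimator then misses the block's average effect by at least $|\cos\omega|/8$ with conditional probability at least one half, for every $n$. ■
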